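# Optimal Join–Meet Certificates for γ-Weakly DR-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary point $x$ of a $\gamma$-weakly DR-submodular function $F$ satisfies $(1+\gamma^2)F(x)\ge\gamma^2F(x\vee y)+F(x\wedge y)$ for every feasible $y$. We ask which weights on the join and the meet an efficient randomized algorithm can guarantee, and we determine them exactly. When the weights sum to one, $\gamma^2$ is optimal for subexponentially many queries, although every maximizer attains $\gamma$. Giving up part of the meet term raises $\gamma^2$ to $\gamma$ along an explicit optimal curve. We also find the exact constant by which a competitor's gain can be bounded in terms of the part of $x$ it discards. As an application, the optimum of a $(5/3+\varepsilon)$-stable instance of monotone submodular maximization over a matroid can be recovered in polynomial time. The previous threshold was $2$.

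## 1 Introduction

Local search says more about its output than an approximation ratio does. For submodular objectives, a local maximum $x$ is worth at least the average of $F(x\vee y)$ and $F(x\wedge y)$ for every feasible $y$ [2, 3]. This certificate is an ingredient of several algorithms, including the $0.401$-approximation of Buchbinder and Feldman [4].

Jadav, Singh and Aggarwal [1] extend it to $\gamma$-weakly diminishing-returns (DR) submodular functions. They show that a stationary point satisfies
$$F(x)\ \ge\ \frac{\gamma^2F(x\vee y)+F(x\wedge y)}{1+\gamma^2},\tag{1}$$
and they single out its asymmetry as a main obstacle in their analysis. Is this asymmetry due to the function class, to the Frank–Wolfe method, or to efficient computation in general? More broadly, *for which $(a,b)$ can an efficient algorithm guarantee $F(x)\ge aF(x\vee y)+bF(x\wedge y)$?*

Our answer rests on three *technical ideas*.

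- We price each coordinate of $x$ by its smallest derivative along a path from $\mathbf 0$ to $x$. The right path depends on how much of each coordinate the competitor keeps, and we learn this online.
- A hidden set can have slope $1/\gamma$ while its complement has slope $\gamma$. Bending this instance to match the optimal path gives a tight lower bound at every point of the curve.
- When the competitor itself replaces the join, the gradient at $x$ can be used a second time. This gives a new non-oblivious potential.

### 1.1 Our Contribution

Call a random feasible point $X$ a *$(\rho,\theta)$-certificate with error $\varepsilon$* if, for every fixed feasible $y$,
$$\rho\,\mathbb E[F(X\vee y)-F(X)]\ \le\ \mathbb E[F(X)-(1-\theta)F(X\wedge y)]-\theta F(\mathbf 0)+\varepsilon.\tag{2}$$
The corresponding weights are $a=\rho/(1+\rho)$ and $b=(1-\theta)/(1+\rho)$. Constant functions force $a+b\le1$, so $\theta\in[0,1]$. Inequality (1) is the case $(\rho,\theta)=(\gamma^2,0)$.

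For $\gamma<1$ and $\theta>0$, put $s^*=1/(1+\gamma)$ and
$$I(s)=\int_\theta^1\Big(\frac\theta t\Big)^s dt=\frac{\theta^s-\theta}{1-s},\qquad c(s)=\frac{\theta^s}{1-\gamma s}+\gamma\big(1-\theta-I(s)\big),$$
$$\rho_\gamma(\theta)=\gamma\min_{0\le s\le s^*}c(s),\qquad \rho_\gamma(0)=\gamma^2.\tag{3}$$

Our *key contributions* are the following.

- **The exact frontier** (Theorem 4.2). The coefficient $\rho_\gamma(\theta)$ is attainable in polynomial time, and any larger one needs exponentially many queries. It equals $\gamma(\gamma+\theta)$ up to a point $\theta_1$, and equals $\gamma$ from a point $\theta_2<1$ onward (Table 1). For example, at $\gamma=1/2$ the box step of [1] uses the weights $(1/5,2/5)$, while the optimal pair with this meet weight is $(11/35,2/5)$.
- **Exact charges for the discarded part** (Theorem 4.4). For a family of ways to value $(x-y)^+$, we find the best constant relating that value to $F(y)-F(x)$. In particular, $\gamma^2/(1+\gamma^2)$ is the best ratio that one efficiently computed point can achieve in all its residual problems at once.
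- **Stable instances** (Corollary 4.5). For monotone submodular maximization over a matroid, we lower the recovery threshold of Chatziafratis, Roughgarden and Vondrák [8] from $2$ to $5/3+\varepsilon$.

| $\gamma$ | $(a,b)$ in (1) | $\theta_1$ | $(a,b)$ at $\theta_1$ | $\theta_2$ | $(a,b)$ at $\theta_2$ |
|---|---|---|---|---|---|
| 0.25 | (0.059, 0.941) | 0.724 | (0.196, 0.222) | 0.773 | (0.200, 0.182) |
| 0.50 | (0.200, 0.800) | 0.422 | (0.316, 0.396) | 0.567 | (0.333, 0.289) |
| 0.75 | (0.360, 0.640) | 0.145 | (0.402, 0.511) | 0.350 | (0.429, 0.371) |

*Table 1: Points on the optimal frontier, rounded to three decimals.*

### 1.2 Related Work

For $\gamma<1$, the definition in [1] forces $F$ to be monotone (Section 2); Santiago and Yoshida [17] discuss the sign issue for set functions. The plain approximation ratio is therefore understood. Stationary points give $\gamma^2/(1+\gamma^2)$ [5], and boosting gives $1-e^{-\gamma}$ [6], which is optimal for set functions [7]. For non-monotone objectives with $\gamma=1$, the optimal ratio was recently characterized in [14]. None of these results determines the best guarantee with a meet term.

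The closest precedent for our prices is Lehmann's work on local equilibria [9]. His prices for local optima and for greedy allocations correspond to our endpoints $\theta=0$ and $\theta=1$. Guarantees that credit the overlap with a competitor also appear as endowed equilibria [10, 11] and as certified algorithms [12].

Non-oblivious potentials for submodular maximization are due to Filmus and Ward [13]; see also [6]. Passing from a first-order comparison to online linear optimization follows [18]. Our lower bounds use the hidden-partition method of [15, 16], which was applied to weakly DR functions in [7].

## 2 Preliminaries and Notation

The operations $\vee$, $\wedge$, $(\cdot)^+$ and the product $\odot$ act coordinatewise, and $x\oplus y=x+y-x\odot y$. We write $x(S)=\sum_{i\in S}x_i$ and $|x|=\sum_i x_i$.

A function $F:[0,1]^n\to\mathbb R_{\ge0}$ is *$\gamma$-weakly DR-submodular* if $\nabla F(x)\ge\gamma\nabla F(y)$ whenever $x\le y$. For $\gamma<1$, taking $x=y$ gives $\nabla F\ge\mathbf 0$. For $\gamma=1$ we assume $\nabla F\ge\mathbf 0$. We call such a function *admissible* if it is also $L$-smooth.

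The feasible set $P\subseteq[0,1]^n$ is a down-closed convex body of diameter $D$ with a linear optimization oracle. A *cardinality polytope* is a set $\{x\in[0,1]^n:|x|\le k\}$. Errors are measured against
$$\Delta=\max_PF+LD^2.$$
A query returns the value and gradient of $F$ at any point of the cube. *Efficient* means polynomial in $n$ and $1/\delta$, where $\delta$ is the accuracy, with unit-cost real arithmetic. Constants may depend on the fixed parameters of a theorem.

**Lemma 2.1.** If $F$ is admissible and $p\le x\le x'\le q$, then
$$\gamma\langle\nabla F(q),x'-x\rangle\le F(x')-F(x)\le\gamma^{-1}\langle\nabla F(p),x'-x\rangle.$$
Moreover, $\langle\nabla F(\mathbf 0),y\rangle\le\Delta$ for every $y\in P$.

**Lemma 2.2** (Known routines).

(a) [4, Theorem 2.4] For a nonnegative $L$-smooth $\Phi$, one can efficiently find $x\in P$ with $\langle\nabla\Phi(x),y-x\rangle\le\delta(\max_P\Phi+LD^2/2)$ for all $y\in P$.

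(b) [19] Let $Q\subseteq\mathbb R^n_{\ge0}$ be compact and convex with a linear optimization oracle, and let $\bar g\ge\mathbf 0$ be given. An efficient deterministic learner chooses $q^k\in Q$ before seeing $g^k$. If $-\bar g\le g^k\le\bar g$ for all $k$, then after $K=O(n^2\delta^{-4})$ rounds,
$$\max_{q\in Q}\frac1K\sum_k\langle g^k,q-q^k\rangle\le\delta\max_{q\in Q}\langle\bar g,q\rangle .$$

Given a partition of $[n]$, call $x$ *$\eta$-balanced* if its average on each block differs from $|x|/n$ by less than $\eta$.

**Lemma 2.3** (Hidden partition). Fix $\eta>0$. Partition $[n]$ uniformly at random into at most three blocks of prescribed sizes $\Theta(n)$. Suppose that on $\eta$-balanced points $F$ agrees with a smooth function independent of the partition. Then there is $\delta_0>0$ such that, for large $n$, every algorithm making at most $e^{\delta_0n}$ queries outputs an $\eta$-balanced point with probability at least $1-e^{-\delta_0n}$.

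Appendix A proves these lemmas.

## 3 Supporting Results

We first show that the function class does not force the factor $\gamma^2$. We then describe the curve (3) and record the comparison used by our algorithm.

**Lemma 3.1.** Every maximizer $x$ of $F$ on $P$ is a $(\gamma,0)$-certificate with error $0$.

*Proof.* Let $e=(y-x)^+$. Integrate $\gamma\nabla F(x+te)\le\nabla F(x\wedge y+te)$ against $e$ over $t\in[0,1]$. This gives $\gamma(F(x\vee y)-F(x))\le F(y)-F(x\wedge y)$. Now use $F(y)\le F(x)$. ∎

**Lemma 3.2.** Let $\gamma<1$ and $\theta>0$. Then $c(0)=1$, $c(s^*)=\gamma+\theta$, and
$$(1-\gamma s)\big(c(s)-\gamma-\theta\big)=(1-s/s^*)\big((1-\gamma)I(s)-\gamma\theta\big).\tag{4}$$
We have $\rho_\gamma(\theta)=\gamma(\gamma+\theta)$ exactly when $\theta\le\theta_1:=(1-\gamma^2)^{1+1/\gamma}$. We have $\rho_\gamma(\theta)=\gamma$ exactly when $\theta\ge\theta_2$, where $\gamma\theta_2=(1-\gamma)\ln(1/\theta_2)$.

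*Proof.* Substituting $\theta^s=\theta+(1-s)I(s)$ gives (4) and the two endpoint values. The function $I$ is nonnegative, nonincreasing and convex. By (4), $\min c=\gamma+\theta$ if and only if $(1-\gamma)I(s^*)\ge\gamma\theta$, which rearranges to $\theta\le\theta_1$.

Identity (4) also shows that $(1-\gamma s)(c(s)-1)$ is convex on $[0,s^*]$. This function vanishes at $0$, with derivative $(1-\gamma)\ln\theta+\gamma\theta$ there. It is nonnegative on $[0,s^*]$ exactly when that derivative is. ∎

**Lemma 3.3.** For admissible $G$ and $u,r\in[0,1]^n$,
$$G(u)-G(r)\ge\gamma\langle\nabla G(\mathbf 1),u\odot(\mathbf 1-r)\rangle-\gamma^{-1}\langle\nabla G(u),r\odot(\mathbf 1-u)\rangle.$$

*Proof.* Apply the lower bound of Lemma 2.1 to $G(u\oplus r)-G(r)$ and the upper bound to $G(u\oplus r)-G(u)$. ∎

## 4 Main Algorithm and Results

Section 4.1 gives a subroutine that prices the coordinates of a point. Section 4.2 uses the prices in an outer loop, and Section 4.3 states the main theorem. Section 4.4 compares $x$ with the competitor itself.

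### 4.1 The γ-Pricing Algorithm

Let $\gamma<1$, $\theta>0$ and $c^*=\rho_\gamma(\theta)/\gamma\in(0,1]$. The vector $\zeta$ below is a guess of the fraction of each coordinate of $x$ that the competitor keeps.

> **Algorithm 1: γ-Pricing$(x)$**
>
> Let $G(r)=F(r\odot x)$. Run the learner of Lemma 2.2(b) on $[0,1]^n$ with $\bar g=(1+\gamma^{-2})\nabla G(\mathbf 0)$. In each round:
>
> 1. Receive $\zeta$. Call $i$ *slow* if $\zeta_i\le\gamma s^*$, and *fast* otherwise.
> 2. For $t\in[\theta,1]$, set $u_i(t)=1-(\theta/t)^{\zeta_i/\gamma}$ for slow $i$ and $u_i(t)=1$ for fast $i$.
> 3. Form the path that goes straight from $\mathbf 0$ to $u(\theta)$, follows $u$, and goes straight from $u(1)$ to $\mathbf 1$. Let $w_i$ be the minimum of $\partial_iF(r\odot x)$ over points $r$ of this path.
> 4. Give the learner the vector $g$ with
> $$g_i=x_iw_i\Big(\gamma\int_\theta^1u_i\,dt-c^*\Big)+\frac1\gamma\int_\theta^1(1-u_i)\,\partial_iG(u)\,dt.$$
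>
> Return the average of the vectors $w$.

**Theorem 4.1.** Given $x\in P$, Algorithm 1 efficiently computes $w$ with $\mathbf 0\le w\le\nabla F(\mathbf 0)$ such that

1. $\gamma(F(x')-F(x))\le\langle w,x'-x\rangle$ whenever $x\le x'\le\mathbf 1$;
2. $c^*\langle w,x-z\rangle\le F(x)-(1-\theta)F(z)-\theta F(\mathbf 0)+O(\delta\Delta)$ whenever $\mathbf 0\le z\le x$.

The proof is in Appendix B.

### 4.2 Main Algorithm

> **Algorithm 2: Main Algorithm**
>
> Run the learner of Lemma 2.2(b) on $P$ with $\bar g=\nabla F(\mathbf 0)$. In round $k$, receive $x^k$ and give the learner $w^k=$ γ-Pricing$(x^k)$. Return a uniformly random point of the list $x^1,\dots,x^K$.

For $\theta=0$ we instead return a Frank–Wolfe point, as in [1, Theorem 3.2].

### 4.3 The Main Result

**Theorem 4.2.** Fix $\gamma\in(0,1)$ and $\theta\in[0,1]$.

1. Algorithm 2 efficiently returns a $(\rho_\gamma(\theta),\theta)$-certificate with error $O(\delta\Delta)$.
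2. For each $\rho>\rho_\gamma(\theta)$ there is $\delta_0>0$ such that, for all large $n$, no randomized algorithm making at most $e^{\delta_0n}$ queries returns a $(\rho,\theta)$-certificate with error $\delta_0\Delta$ on every instance. This holds even if $F(\mathbf 0)=0$, $P$ is a cardinality polytope, and (2) is required only for maximizers $y$.

Both parts also hold with $\oplus,\odot$ in place of $\vee,\wedge$.

*Proof.* Let $\theta>0$ and $y\in P$, and consider a round with point $x$ and prices $w$. Since $(x\vee y-x)-(x-x\wedge y)=y-x$, Theorem 4.1 gives
$$\begin{aligned}\gamma c^*\big(F(x\vee y)-F(x)\big)&\le c^*\langle w,x-x\wedge y\rangle+c^*\langle w,y-x\rangle\\&\le F(x)-(1-\theta)F(x\wedge y)-\theta F(\mathbf 0)+c^*\langle w,y-x\rangle+O(\delta\Delta).\end{aligned}$$
By Lemmas 2.1 and 2.2(b), the average of $\langle w,y-x\rangle$ over the rounds is at most $\delta\Delta$. The same argument applies to $\oplus,\odot$, because $(x\oplus y-x)-(x-x\odot y)=y-x$.

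For $\theta=0$, Lemma 2.1 shows that $w=\nabla F(x)$ satisfies both price inequalities with $c^*=\gamma$, and Lemma 2.2(a) bounds $\langle w,y-x\rangle$.

Part 2 is proved in Appendix C. Its witness $y$ is integral, so the two pairs of operations coincide there. ∎

The list in Algorithm 2 is deterministic, and for every $y$ some member satisfies the inequality. If one point must serve all $y$, we lose at most $\gamma^2\theta^{1/\gamma}$ in the coefficient.

**Proposition 4.3.** One can efficiently compute a single point that satisfies (2) for all $y\in P$, with $\rho=\gamma(\gamma+\theta-\gamma\theta^{1/\gamma})$ and error $O(\delta\Delta)$.

The proof is in Appendix B.

### 4.4 Charging for the Discarded Part

Now let $\gamma\in(0,1]$. A competitor $y$ keeps $z=x\wedge y$ and discards $d=x-z$. For a fixed nonzero finite measure $\mu$ on $[0,1]^2$, value the discarded part at
$$\ell_\mu(x,y)=\int\langle\nabla F(pd+qz),d\rangle\,d\mu(p,q),$$
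and define
$$\Lambda_\gamma(\mu)=\int\gamma^{1+\mathbb 1[p\ne q]}\big(1+\gamma^2(1-\max\{p,q\})\big)\,d\mu(p,q).$$

| Value of $d$ | $\mu$ | $\Lambda_\gamma(\mu)$ |
|---|---|---|
| Marginal, $F(x)-F(z)$ | uniform on $q=1$ | $\gamma^2$ |
| Stand-alone, $F(d)-F(\mathbf 0)$ | uniform on $q=0$ | $\gamma^2(1+\gamma^2/2)$ |
| Aumann–Shapley, $\int_0^1\langle\nabla F(tx),d\rangle dt$ | uniform on $p=q$ | $\gamma(1+\gamma^2/2)$ |
| Initial slope, $\langle\nabla F(\mathbf 0),d\rangle$ | unit mass at $(0,0)$ | $\gamma(1+\gamma^2)$ |

*Table 2: Optimal constants for four valuations.*

**Theorem 4.4.** One can efficiently compute $x\in P$ such that
$$\Lambda_\gamma(\mu)\big(F(y)-F(x)\big)\le\ell_\mu(x,y)+O(\delta\Delta)\quad\text{for all }y\in P.$$
For every larger constant there is $\delta_0>0$ such that finding such a point with error $\delta_0\Delta$ and constant success probability needs more than $e^{\delta_0n}$ queries, for infinitely many $n$. This holds even for cardinality polytopes.

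*Proof.* Let $e=y-z$ and $t\in[0,1]$. We have $y\le z+td+e$ and $tx\le z+td\le x$. Monotonicity and Lemma 2.1 therefore give
$$\gamma\big(F(y)-F(x)\big)\le\langle\nabla F(tx),e\rangle-\gamma^2(1-t)\langle\nabla F(x),d\rangle .$$
Add $\gamma^2(1-t)$ times the same inequality at $t=1$, and use $e-d=y-x$:
$$\gamma\big(1+\gamma^2(1-t)\big)\big(F(y)-F(x)\big)\le\langle\nabla F(tx),d\rangle+\big\langle\nabla F(tx)+\gamma^2(1-t)\nabla F(x),\,y-x\big\rangle.\tag{5}$$
Let $\omega$ be the image of $\gamma^{\mathbb 1[p\ne q]}\mu$ under the map $\max\{p,q\}$. Since $pd+qz\le\max\{p,q\}\,x$, we have $\int\langle\nabla F(tx),d\rangle d\omega\le\ell_\mu(x,y)$. Integrating (5) against $\omega$ gives
$$\Lambda_\gamma(\mu)\big(F(y)-F(x)\big)\le\ell_\mu(x,y)+\langle\nabla\Phi(x),y-x\rangle,\tag{6}$$
where
$$\Phi(x)=\int\Big[\frac{F(tx)-F(\mathbf 0)}t+\gamma^2(1-t)F(x)\Big]d\omega(t).$$
At $t=0$ the quotient means $\langle\nabla F(\mathbf 0),x\rangle$.

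The potential $\Phi$ is nonnegative and $O(L)$-smooth, and $\max_P\Phi=O(\Delta)$ by Lemma 2.1. Rounding $\omega$ to a grid of mesh $\delta$ changes the last term of (6) by $O(\delta\Delta)$. Lemma 2.2(a) now gives the algorithm. The lower bound is proved in Appendix D. ∎

The first row of Table 2 is equivalent to
$$F(x)-F(z)\ge\frac{\gamma^2}{1+\gamma^2}\big(F(y)-F(z)\big)-O(\delta\Delta)\quad\text{for all }z\le x\text{ and all }y\in P\text{ with }y\ge z.$$
Thus the stationary-point ratio of [5] cannot be boosted in all residual problems simultaneously.

The third row has a discrete application. Let $f$ be monotone submodular with $f(\emptyset)=0$. Call a matroid-constrained instance *modularly $(1+c)$-stable* if one independent set $O$ is the unique maximizer of $f+g$ for every nonnegative modular $g\le cf$. Each such $f+g$ is a $(1+c)$-perturbation in the sense of [8, Definition 4.1]. Hence every instance that is stable in their sense is modularly stable.

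**Corollary 4.5.** For $\varepsilon\in(0,1]$, a randomized algorithm running in time polynomial in $n$ and $1/\varepsilon$ recovers $O$ with high probability on modularly $(5/3+\varepsilon)$-stable instances. For every fixed stability factor below $(1+\sqrt5)/2$, recovery on modularly stable instances needs exponentially many queries, even under a cardinality constraint.

The proof is in Appendix E. Since $(1+\sqrt5)/2>e/(e-1)$, the modular stability threshold strictly exceeds the approximation threshold.

## 5 Conclusion

The factor $\gamma^2$ in (1) is a computational barrier. Maximizers avoid it, efficient algorithms cannot, and (3) gives the exact cost of raising it. The same method gives optimal charges for the discarded part and improves recovery on stable instances.

We have not shown that a single efficiently computed point attains (3) for $0<\theta<1$. The exact modular stability threshold also remains open, between $(1+\sqrt5)/2$ and $5/3$.

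## References

[1] H. Jadav, R. Singh, V. Aggarwal. Stronger approximation guarantees for non-monotone γ-weakly DR-submodular maximization. arXiv:2601.00611.

[2] J. Lee, V. Mirrokni, V. Nagarajan, M. Sviridenko. Non-monotone submodular maximization under matroid and knapsack constraints. STOC 2009.

[3] C. Chekuri, J. Vondrák, R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. SIAM J. Comput., 2014.

[4] N. Buchbinder, M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. STOC 2024.

[5] H. Hassani, M. Soltanolkotabi, A. Karbasi. Gradient methods for submodular maximization. NeurIPS 2017.

[6] Q. Zhang, Z. Deng, Z. Chen, H. Hu, Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. ICML 2022.

[7] C. Harshaw, M. Feldman, J. Ward, A. Karbasi. Submodular maximization beyond non-negativity. ICML 2019.

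[8] V. Chatziafratis, T. Roughgarden, J. Vondrák. Stability and recovery for independence systems. ESA 2017; arXiv:1705.00127.

[9] D. Lehmann. Quality of local equilibria in discrete exchange economies. arXiv:1807.00304.

[10] M. Babaioff, S. Dobzinski, S. Oren. Combinatorial auctions with endowment effect. EC 2018.

[11] T. Ezra, M. Feldman, O. Friedler. A general framework for endowment effects in combinatorial markets. EC 2020.

[12] K. Makarychev, Y. Makarychev. Certified algorithms: Worst-case analysis and beyond. ITCS 2020.

[13] Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. SIAM J. Comput., 2014.

[14] S. Chen, Y. Gao, K. Lin, X. Sun, J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

[15] V. Mirrokni, M. Schapira, J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. EC 2008.

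[16] J. Vondrák. Symmetry and approximability of submodular maximization problems. SIAM J. Comput., 2013.

[17] R. Santiago, Y. Yoshida. Weakly submodular function maximization using local submodularity ratio. arXiv:2004.14650.

[18] M. Pedramfar, V. Aggarwal. From linear to linearizable optimization. NeurIPS 2024.

[19] E. Hazan, S. Kale. Projection-free online learning. ICML 2012. See also E. Hazan, *Introduction to Online Convex Optimization*, Chapter 7.

## Appendix A. Proofs of Section 2 Lemmas

*Lemma 2.1.* On the segment from $x$ to $x'$, the gradient lies between $\gamma\nabla F(q)$ and $\gamma^{-1}\nabla F(p)$. Integrating gives the first claim. Smoothness gives $\langle\nabla F(\mathbf 0),y\rangle\le F(y)-F(\mathbf 0)+LD^2/2\le\Delta$.

*Lemma 2.2(b).* Online Frank–Wolfe [19] has regret $O(R_1R_2K^{3/4})$ on a set of diameter $R_1$ with gains of norm at most $R_2$. Apply it in the coordinates $\bar g_iq_i$, ignoring those with $\bar g_i=0$. Then $R_1\le2\max_Q\langle\bar g,q\rangle$ and $R_2\le\sqrt n$.

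*Lemma 2.3.* Fix the random bits and run the algorithm on the partition-independent function. By Hoeffding's inequality for sampling without replacement, each query, and the output, is unbalanced with probability $e^{-\Omega(n)}$. The balanced points form a relatively open set, so both values and gradients agree on it. If all these points are balanced, the run on $F$ is identical. A union bound finishes the proof. ∎

## Appendix B. Proofs of Theorem 4.1 and Proposition 4.3

*Proof of Theorem 4.1.* In each round, $w_i$ is a value of $\partial_iF$ at a point below $x$. Hence $\gamma\partial_iF(q)\le w_i$ for all $q\ge x$, which gives part 1. The path contains $\mathbf 0$, so $w\le\nabla F(\mathbf 0)$. Averaging preserves both facts.

For part 2, note that $G$ is admissible. Put
$$H(r)=G(\mathbf 1)-(1-\theta)G(r)-\theta G(\mathbf 0).$$
Fix a round and let $m=x\odot w$, so that $\nabla G\ge m$ along the path. All integrals below are over $t\in[\theta,1]$. Integration by parts gives
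$$H(r)=\theta\big[G(u(\theta))-G(\mathbf 0)\big]+\big[G(\mathbf 1)-G(u(1))\big]+\int\big[t\langle\nabla G(u),\dot u\rangle+G(u)-G(r)\big]dt.\tag{7}$$

Every coordinate satisfies $t\dot u_i=\zeta_i(1-u_i)/\gamma$. Use $\nabla G\ge m$ on the two straight segments, and Lemma 3.3 with $\nabla G(\mathbf 1)\ge m$ in the integral. This yields
$$H(r)\ge\sum_im_i\Big[\theta u_i(\theta)+1-u_i(1)+\gamma(1-r_i)\!\int\! u_i\Big]+\frac1\gamma\sum_i(\zeta_i-r_i)\!\int\!(1-u_i)\,\partial_iG(u).$$

Evaluate the square bracket at $r_i=\zeta_i$.

- For slow $i$, with $s=\zeta_i/\gamma$, it equals $\theta^s+\gamma(1-\gamma s)(1-\theta-I(s))=(1-\zeta_i)c(s)$.
- For fast $i$, it equals $\theta+\gamma(1-\zeta_i)(1-\theta)$. This is at least $(1-\zeta_i)(\gamma+\theta)$, because $(1+\gamma)(1-\zeta_i)\le1$.

In both cases it is at least $c^*(1-\zeta_i)$. Collecting the terms in $\zeta_i-r_i$ gives
$$H(r)\ge c^*\langle m,\mathbf 1-r\rangle-\langle g,r-\zeta\rangle\qquad\text{for all }r\in[0,1]^n.\tag{8}$$

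We have $-\bar g\le g\le\bar g$, and $\langle\bar g,\mathbf 1\rangle\le(1+\gamma^{-2})\Delta$ by Lemma 2.1. So the average of $\langle g,r-\zeta\rangle$ over the rounds is $O(\delta\Delta)$ from above. Writing $z=r\odot x$ proves part 2.

Finally, each $\partial_iG$ is $LD^2$-Lipschitz in the maximum norm, and $|\dot u_i|\le1/(\gamma\theta)$. Evaluating the minima and integrals on a grid of mesh $\delta/n$ that includes $\mathbf 0$ therefore changes (8) by $O(\delta\Delta)$. Part 1 remains exact. ∎

*Proof of Proposition 4.3.* The case $\theta=0$ is part of Theorem 4.2. For $\theta>0$, use (7) with $u(t)=\nu(t)\mathbf 1$, where $\nu(t)=1-(\theta/t)^{1/\gamma}$. Since $t\dot\nu=(1-\nu)/\gamma$ and $\nabla F\ge\mathbf 0$, Lemma 3.3 gives $H(r)\ge\langle\pi(x),x-r\odot x\rangle$, where
$$\pi(x)=\int_\theta^1\Big[\frac{1-\nu}\gamma\nabla F(\nu x)+\gamma\nu\nabla F(x)\Big]dt+\int_{\nu(1)}^1\nabla F(vx)\,dv.$$
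Thus $\pi(x)=\int\nabla F(vx)\,d\omega(v)$ for a measure $\omega$ on $[0,1]$ that does not depend on $x$. Its mass is
$$W=\gamma^{-1}I(1/\gamma)+\gamma\big(1-\theta-I(1/\gamma)\big)+\theta^{1/\gamma}=\gamma+\theta-\gamma\theta^{1/\gamma}.$$
Lemma 2.1 gives $\gamma W(F(x\vee y)-F(x))\le\langle\pi(x),x\vee y-x\rangle$. So (2) holds with $\rho=\gamma W$ and error $\langle\pi(x),y-x\rangle$. The field $\pi$ is the gradient of $\int v^{-1}(F(vx)-F(\mathbf 0))\,d\omega$. Apply Lemma 2.2(a) as in the proof of Theorem 4.4. ∎

## Appendix C. Proof of the Lower Bound in Theorem 4.2

**Parameters.** If $\rho_\gamma(\theta)=\gamma(\gamma+\theta)$, take $s=s^*$, and read $c(s^*)=\gamma$ when $\theta=0$. Otherwise choose $s\in(0,s^*)$ with $\gamma c(s)<\rho$ and $c(s)<\gamma+\theta$. In this second case, (4) gives $(1-\gamma)I(s)<\gamma\theta$, that is,
$$\theta^{s-1}<\frac{1-\gamma s}{1-\gamma}.\tag{9}$$
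Put
$$\zeta=\gamma s,\qquad \beta=\frac{1-s}s\ge\gamma,\qquad \kappa=\frac{\gamma(1-\zeta)}{1-s}\in[\gamma,1].$$

If $s=s^*$, let $t_0=0$ and $\lambda\equiv1$. Otherwise let $t_0=\zeta(1-\theta^s)$, $C=(1-\kappa)\theta^{s-1}$, and
$$\lambda(t)=\begin{cases}\kappa+C(1-t/\zeta)^\beta,&0\le t\le t_0,\\1,&t\ge t_0.\end{cases}$$
The function $\lambda$ is continuous and nonincreasing. Since $1-\kappa=(1-\gamma)(1-s/s^*)/(1-s)$, inequality (9) gives $\lambda(0)\le1+\gamma$. Hence $s\lambda(0)\le1$.

With $h(t)=\int_0^t\lambda$, define for $u,v\ge0$
$$f(u,v)=\begin{cases}h((1-\zeta)u+\zeta v),&v\le u,\\h(u)+s(v-u)+s(\lambda(u)-1)(\min\{v,\zeta\}-u),&v\ge u.\end{cases}$$
This function is Lipschitz and is differentiable off finitely many lines.

**Derivatives.** Write $g_B=f_u/(1-\zeta)$ and $g_O=f_v/\zeta$. A point is *below* if $v<u$ and *above* if $v>u$. Below, $g_B=g_O=\lambda((1-\zeta)u+\zeta v)$. Above,
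$$g_O=\begin{cases}\lambda(u)/\gamma,&v<\zeta,\\1/\gamma,&v>\zeta,\end{cases}\qquad g_B=\begin{cases}\gamma+\dfrac{s|\lambda'(u)|(\zeta-v)^+}{1-\zeta},&u<t_0,\\\gamma/\kappa,&u>t_0.\end{cases}$$
The formula for $g_B$ uses $s(\zeta-u)|\lambda'(u)|=(1-s)(\lambda(u)-\kappa)$ for $u<t_0$. The same identity shows that $g_B(u,v)\to(\gamma/\kappa)\lambda(v)$ as $u\uparrow v\le t_0$.

We claim that above,
$$\gamma\lambda(v)\le g_B(u,v)\le\lambda(u).\tag{10}$$
The upper bound holds because $f_u\le(1-s)\lambda(u)$ and $s\ge\zeta$. The lower bound is immediate for $v\ge t_0$, so let $v<t_0$.

- If $\beta\ge1$, then $g_B$ is nonincreasing in $u$. Hence $g_B\ge(\gamma/\kappa)\lambda(v)\ge\gamma\lambda(v)$.
- If $\beta<1$, put $r=1-v/\zeta$. Then $g_B-\gamma=(\gamma/\kappa)C(1-u/\zeta)^{\beta-1}r\ge\gamma Cr$. By (9), $r^\beta-r\le1-\beta\le1-\gamma<\theta^{1-s}$. Therefore $Cr\ge C(r^\beta-\theta^{1-s})=\lambda(v)-1$.

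This proves (10).

**Weak DR.** Let $(u,v)\le(u',v')$, and let primes denote values at the second point. The function equal to $g_O$ below and to $\gamma g_O$ above is nonincreasing in both variables, by the displayed formulas. Hence $g_O\ge\gamma g_O'$.

For $g_B$, suppose first that $(u,v)$ is below. If the second point is also below, then $g_B\ge g_B'$ because $\lambda$ is nonincreasing. If it is above, then $g_B\ge\lambda(u)\ge\lambda(u')\ge g_B'$ by (10).

Now suppose that $(u,v)$ is above, so $g_B\ge\gamma\lambda(v)$. There are three cases.

- If the second point is below, or if $u'>t_0$, then $g_B'\le\lambda(v')\le\lambda(v)$.
- If it is above with $u'<t_0$ and $\beta\ge1$, the formula for $g_B$ is nonincreasing in both variables. So $g_B\ge g_B'$.
- If it is above with $u'<t_0$ and $\beta<1$, that formula is nondecreasing in $u$ and nonincreasing in $v$. Comparing with the diagonal point at $\min\{v',t_0\}$ gives $g_B'\le\lambda(v')\le\lambda(v)$.

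Thus $g_B\ge\gamma g_B'$ in all cases. The formulas and (10) also give $g_O\ge g_B\ge0$.

**The instance.** For small $\eta>0$, let
$$\tilde f(u,v)=\mathbb E\,f(u+3\eta+\xi_1,\ v+\xi_2),$$
where $(\xi_1,\xi_2)$ has a smooth density supported in $[0,\eta]^2$. The function $\tilde f$ is smooth, is within $O(\eta)$ of $f$, and inherits the weak DR inequalities and $g_O\ge g_B\ge0$. When $v-u\le2\eta$, it depends only on $(1-\zeta)u+\zeta v$.

Choose a random set $O$ of size $k=\lfloor\zeta n\rfloor$, with complement $B$. Let $P$ be the cardinality polytope with bound $k$, and put
$$F(x)=\tilde f\Big(\frac{x(B)}{(1-\zeta)n},\frac{x(O)}{\zeta n}\Big)-\tilde f(0,0).$$
Then $F$ is admissible, $F(\mathbf 0)=0$, and $L=O(1/n)$. For fixed $\eta$ we thus have $\Delta=O(1)$. Since $g_O\ge g_B\ge0$, the point $y=\mathbf 1_O$ maximizes $F$ on $P$.

For large $n$, $F$ depends only on $|x|$ at $(\eta/2)$-balanced points. By Lemma 2.3, we may assume that the output $x$ is such a point. Let $t=|x|/n\le\zeta$. Up to $O(\eta+1/n)$, the left side of (2) minus its error-free right side equals
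$$V(t)=\rho\big[s(1-t)+s(\lambda(t)-1)(\zeta-t)\big]+(1-\theta)s\lambda(0)t-h(t).$$
The bracket is nonincreasing on $[0,\zeta]$, and $s\lambda(0)\le1\le h'(t)$. So $V(t)\ge V(\zeta)$.

For $s<s^*$, integration gives $h(\zeta)/\zeta=\theta^s+\kappa(1-\theta^s)+Cs(1-\theta)$. Hence
$$h(\zeta)/\zeta-(1-\theta)s\lambda(0)=\theta^s+\kappa(1-s+s\theta-\theta^s)=(1-\zeta)c(s).$$
For $s=s^*$, the outer two expressions both equal $(\gamma+\theta)/(1+\gamma)$. Therefore
$$V(\zeta)=s(1-\zeta)\big(\rho-\gamma c(s)\big)>0.$$
Choose $\eta$ small and then $n$ large. The violation, averaged over $O$ and the algorithm's randomness, is at least a positive constant. The same is then true for some fixed $O$. ∎

## Appendix D. Proof of the Lower Bound in Theorem 4.4

Write $\Lambda=\Lambda_\gamma(\mu)$ and fix $\Lambda'>\Lambda$. Both constructions below have $\Delta=O(1)$ as $n\to\infty$. By Lemma 2.3, it suffices to show that every sufficiently balanced $x\in P$ has a competitor $y\in P$ for which $\Lambda'(F(y)-F(x))-\ell_\mu(x,y)$ is at least a positive constant.

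### D.1 The case γ = 1

Choose a random set $O$ of size $k=n/2$. Let $v$ and $u$ be the averages of $x$ on $O$ and on its complement. Put $F(x)=f_\eta(u,v)$, where
$$f_\eta=u+v-\tfrac14(u+v)^2+\tfrac14\big((v-u-\eta)^+\big)^2-\tfrac14\big((u-v-\eta)^+\big)^2.$$
For $u\le v$, $f_0$ is the coverage function $u+v-uv$ underlying the two-player instance of [15].

The derivatives of $f_\eta$ in $u$ and $v$ are $1-\frac{u+v}2\mp\frac12(|u-v|-\eta)^+$. They are nonnegative and nonincreasing, so $F$ is admissible. They lie within $\eta/2$ of $1-\max\{u,v\}$ and $1-\min\{u,v\}$, respectively. When $|u-v|\le\eta$, $F$ depends only on $|x|$.

Let $x$ be $(\eta/2)$-balanced with $t=|x|/n\le1/2$, and take $y=\mathbf 1_O$. Up to $O(\eta)$,
$$F(y)-F(x)=(1-t)^2\ge\tfrac14,\qquad \ell_\mu(x,y)=\int t\big(1-t\max\{p,q\}\big)d\mu\le\tfrac14\Lambda.$$
This suffices for small $\eta$.

### D.2 The case γ < 1

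Fix a small $\tau>0$. We then choose an integer $T$ large, $\eta$ small, and an integer $N$ large, in that order. We write $o(1)$ for uniform errors that these choices make arbitrarily small.

Let $n=NTm$ and $k=Nm$. Choose disjoint random sets $A$ and $B$ of sizes $m$ and $Tm$. Use the coordinates
$$t=|x|/k,\qquad u=x(B)/m,\qquad a=x(A)/m,\qquad \varrho=\|(u-t,\ a-t/T)\|_2.$$
Sufficiently balanced points have $\varrho$ as small as we wish.

Let $\lambda(t)=1+\gamma^2(1-t)$ for $t\le1$, and $\lambda(t)=e^{-\gamma^2(t-1)}$ for $t\ge1$. With $\sigma=\min\{1,\lambda\}$, we have $\lambda'=-\gamma^2\sigma$ and $\lambda=\sigma+\gamma^2(1-t)^+$. Let $g$ be smooth, nonnegative, nonincreasing, and within $1/T$ of $\gamma^2(1-t)^+$. Define
$$\Psi(u,t,a)=\gamma\int_0^ug(\max\{r,t\})\,dr-\gamma^{-1}(1-a)\lambda(u).$$
Its gradient is Lipschitz. The derivatives
$$\Gamma_A=\Psi_a=\lambda(u)/\gamma,\qquad \Gamma_B=\Psi_u=\gamma g(\max\{u,t\})+\gamma(1-a)\sigma(u)$$
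are nonnegative and nonincreasing in every variable. Since $t\sigma(t)$ is bounded,
$$\lambda(t)=\gamma\Gamma_A+o(1)=\Gamma_B/\gamma+o(1)\qquad\text{whenever }\varrho\le\eta.\tag{11}$$

Put
$$\phi=\Psi(u,t,a)-\Psi(t,t,t/T)-\lambda(t)(u-t+a-t/T),$$
so that $|\phi|=O_T(\varrho)$. As in [16], we use a slowly varying cutoff. Take a smooth $\chi$ with values in $[0,1]$ such that

- $\chi=0$ on $[0,\eta']$ for some $0<\eta'\le\min\{\eta,1/(2T)\}$,
- $\chi=1$ on $[\eta,\infty)$, and
- $|\varrho\chi'(\varrho)|\le\eta$.

Such a function exists because $\int_0^\eta d\varrho/\varrho$ diverges. Define
$$F(x)=N\int_0^t(\lambda(r)+\tau)\,dr+\chi(\varrho)\,\phi(u,t,a).$$
When $\varrho\le\eta'$, $F$ depends only on $|x|$.

**Admissibility.** Let $\Gamma_i$ be $\Gamma_A$ for $i\in A$, $\Gamma_B$ for $i\in B$, and $\lambda(t)$ otherwise. Differentiating the cutoff contributes $O_T(\eta)$, and differentiating $\chi\phi$ through $t$ contributes $O_T(1/N)$. Hence
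$$m\,\partial_iF=\tau+(1-\chi)\lambda(t)+\chi\Gamma_i+o(1).\tag{12}$$
By (11), up to $o(1)$, the quantity $m\,\partial_iF-\tau$ lies in $[\gamma\Gamma_A,\Gamma_A]$ on $A$, lies in $[\Gamma_B,\Gamma_B/\gamma]$ on $B$, and equals $\lambda(t)$ elsewhere. Once the error is below $(1-\gamma)\tau/2$, these bounds give $\nabla F\ge\mathbf 0$ and $\nabla F(x)\ge\gamma\nabla F(x')$ for $x\le x'$. Also $F(\mathbf 0)=0$ and $L=O(1/n)$.

**The competitor.** Let $x\in P$ have $\varrho\le\eta'$. Set the coordinates in $B$ to $0$ and those in $A$ to $1$. The total mass becomes
$$m(Nt-u+1-a)\le m(N-1/T+2\eta')\le k.$$
Raise coordinates outside $A\cup B$ until the mass is $k$, and call the result $y$. Then $d$ is the restriction of $x$ to $B$. Since $\phi(0,1,1)=1/\gamma+o(1)$,
$$F(y)-F(x)\ge N(1-t)+1/\gamma-o(1).$$

By (12), $\ell_\mu(x,y)$ is bounded independently of $N$. So we are done unless $t\ge1-N^{-1/2}$. In that case $u=1+o(1)$, and the point $pd+qz$ has coordinates
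$$\big(pu,\ qt+(p-q)u/N,\ qa\big)=(p,q,0)+o(1).$$
At this point $\chi=0$ if $p=q$, and $\chi=1$ if $|p-q|\ge4\eta$. The remaining pairs have $\mu$-measure $o(1)$. Thus (12) gives
$$\ell_\mu(x,y)\le\int\big[\gamma^{\mathbb 1[p\ne q]}\lambda(\max\{p,q\})+\tau\big]d\mu+o(1)=\Lambda/\gamma+O(\tau)+o(1).$$
The violation is at least $(\Lambda'-\Lambda)/\gamma-O(\tau)-o(1)$, which is positive for small $\tau$. ∎

## Appendix E. Proof of Corollary 4.5

**Recovery.** Delete loops and put $M=\max_jf(\{j\})$. If no element remains, return the empty set. Otherwise uniqueness of the optimum implies that $M>0$ and that $O$ is a base.

Let $F$ be the multilinear extension of $f$, which is admissible with $\gamma=1$. The potential for the third row of Table 2 is
$$\Phi(x)=\int_0^1\frac{F(tx)}t\,dt+\tfrac12F(x).$$
It is multilinear and DR-submodular, and $0\le\Phi\le\frac32nM$.

For a base $S$, let $w=\nabla\Phi(\mathbf 1_S)$. For $i\in S$, let $\psi_i=\int_0^1\partial_iF(t\mathbf 1_S)\,dt$. By Owen's diagonal formula, $\psi$ is the Shapley value of $f$ restricted to $S$. It is therefore an average of greedy marginal vectors, so $\psi(S)=f(S)$ and $\psi(U)\le f(U)$ for $U\subseteq S$.

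Put $\eta=\varepsilon/(20n^2)$. Each $w_i$ and $\psi_i$ is the mean of a samplable random variable in $[0,\frac32M]$. With high probability, polynomially many samples make all the estimates used below accurate to within $\eta M$.

Start from any base. Replace $i\in S$ by $j\notin S$ whenever the result is a base and the estimate of $w_j-w_i$ is at least $3\eta M$. Such a swap raises $\Phi$ by at least $w_j-w_i\ge\eta M$, so there are $O(n/\eta)$ swaps.

At termination, every feasible swap has $w_j-w_i\le5\eta M$. By Brualdi's exchange theorem, $S\setminus O$ and $O\setminus S$ can be paired into feasible swaps. Hence (6) gives
$$\tfrac32\big(f(O)-f(S)\big)\le\psi(S\setminus O)+5n\eta M.\tag{13}$$

The modular function equal to $(2/3+\varepsilon)\psi$ on $S\setminus O$ and to zero elsewhere is an allowed perturbation. So $f(O)-f(S)\ge(2/3+\varepsilon)\psi(S\setminus O)$. Combining this with (13) gives $\psi(S\setminus O)\le M/(6n)$.

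On the other hand, (13) and $f(O)\ge M$ give $\psi(S)=f(S)\ge\frac35f(O)-2n\eta M\ge M/2$. The element $i\in S$ with the largest estimated Shapley value thus has $\psi_i\ge M/(2n)-2\eta M>M/(6n)$. It must belong to $O$.

Contract $i$, and replace $f$ by $f'(U)=f(U\cup\{i\})-f(\{i\})$. Since $f'\le f$, every allowed perturbation of $f'$ extends by zero to one of $f$. The new instance is therefore modularly stable with the same factor, and its optimum is $O\setminus\{i\}$. At most $n$ repetitions recover $O$.

**Hardness.** Restrict the function of Appendix D.1 to vertices, with cardinality bound $n/2$. The restriction is monotone submodular. Put $c_0=(\sqrt5-1)/2$. For $u\in[0,1]$ we have $f_0(u,0)=u-u^2/2\ge u/2$ and
$$f_0(0,1)-f_0(u,1-u)=\begin{cases}u(1-u),&u\le1/2,\\u^2-u+\frac12,&u\ge1/2.\end{cases}$$
This difference is at least $c_0f_0(u,0)$. In the first range the ratio is at least $2/3$. In the second, the required inequality is a quadratic one with discriminant $c_0^2+c_0-1=0$.

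Passing from $f_0$ to $f_\eta$ changes both sides by $O(\eta u)$. So for $c<c_0$ and small $\eta$, every feasible $S\ne O$ satisfies
$$f(O)>f(S)+cf(S\setminus O).$$
When $S\subsetneq O$, this follows because $f_\eta(0,v)$ is strictly increasing in $v$.

Any allowed perturbation $g$ has $g(S)-g(O)\le g(S\setminus O)\le cf(S\setminus O)$. The instance is thus modularly $(1+c)$-stable. Its optimum $\mathbf 1_O$ is not balanced, so by Lemma 2.3 finding it needs exponentially many queries. ∎
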